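# Worst-Case Heavy Traffic Occupancy of Multi-Queue Multi-Server Queueing Systems with a Given Connectivity Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halabian, Lambadaris and Lung bounded the average occupancy of $L$ queues and $K$ servers with random ON-OFF connectivities by $L/\delta$ times a second moment term, where $\delta$ is the capacity slack. For a fixed connectivity matrix and $\delta\to0$, the best coefficient that can replace $L$ is determined here up to a logarithmic factor. Links are independent, with ON probabilities below one. Arrivals are independent, with bounded fourth moments. The graph joining queues that share a server is connected. If $\nu$ is the largest number of components left by deleting a connected set from this graph, the coefficient lies between constant multiples of $\nu$ and $\nu\log^2(2+L/\nu)$. For the worst such matrix its exact order is $\kappa\log^{3/2}(2+L/\kappa)$, where $\kappa=\min(K,L-1)$. The upper bounds use policies that know the statistics. In contrast, for the AS/LCQ policy and its work conserving variant, the original bound is tight on every such matrix within a factor that tends to two as the arrival variance grows.

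## I. Introduction

A wireless system that divides orthogonal subchannels among its users can be modeled by parallel queues and servers whose links are randomly ON or OFF. Once the capacity region of such a system is known, the next question is how many packets must be stored in order to operate near its boundary.

The stability problem was solved for one server in [3] and for $K$ servers in [1]. The authors of [1] also studied the AS/LCQ (Any Server/Longest Connected Queue) policy, which allocates each server to its longest connected queue. They proved that its average total occupancy satisfies

$$\bar X\le \frac{L\,\big(LA_{\max}^2+K(2K-1)\big)}{2\delta}. \tag{1}$$

Here $A_{\max}^2$ bounds the second moment of the arrivals to each queue, and $\delta$ is the least slack in the capacity inequalities. They found (1) to be loose in simulations, and suggested that updating the queue lengths after each allocation might give a better bound. The extension in [2] has the same factor $L$ in the worst case. For one server, Neely [4] obtained a bound free of $L$, but for general rates it grows faster than $1/\delta$.

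The heavy traffic problem has mainly been addressed when a single capacity inequality becomes tight [5], [6], [7]. With several tight inequalities, MaxWeight was analyzed in [8], [9], [10]. The closest work to ours is that of Varma and Maguluri [9]. For static links and proportionally scaled rates, they relate the occupancy of MaxWeight to the number of pooled components of a graph. To our knowledge, the best coefficient in (1) over all policies has not been determined.

In this paper we study that coefficient for each fixed matrix as $\delta\to0$. We assume independent links and arrivals, bounded fourth moments, ON probabilities below one, and a system that does not split into separate parts. Theorems 1 and 2 show that the coefficient equals the graph parameter $\nu$ up to a factor $O(\log^2(2+L/\nu))$. It is polylogarithmic in $L$ for queues on a ring, but of order $L$ for queues on a ladder. Theorem 3 shows that, with sufficiently variable arrivals, AS/LCQ needs order $L$ on every topology, even after the modification suggested in [1].

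The exponent $3/2$ comes from the up-right matching theorem [12], [13], [14], whose analogue for finitely many types was used for bin packing in [15]. Converting a Brownian control into a scheduling policy follows the approach of Harrison [16]. Our dyadic balancing is related to [17] and [18], and Theorem 3 uses the drift method of [6], [8].

Section II describes the model. Section III states the results, Section IV applies them to examples, and Section V concludes. The longer proofs are in the appendices.

## II. Model Description

Time is slotted, and there are $L\ge2$ queues and $K$ servers. In each slot, queue $i$ is connected to server $k$ with probability $p_{ik}\in[0,1)$. After the links are observed, each server may remove one packet from a queue connected to it. Then $A_i(t)$ packets arrive at queue $i$. All link and arrival variables are independent, and their laws do not depend on $t$. The queue length vector is $X(t)$, with $X(0)=0$. A policy may use the past, randomization and the statistics.

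Write $y(Q)=\sum_{i\in Q}y_i$ and $\lambda_i=E[A_i]$, and let

$$f(Q)=\sum_{k=1}^K\Big(1-\prod_{i\in Q}(1-p_{ik})\Big).$$

The capacity region is $\Lambda=\{\mu\ge0:\mu(Q)\le f(Q)\text{ for all }Q\}$ [1]. Define

$$\delta=\min_{Q\ne\emptyset}\big(f(Q)-\lambda(Q)\big),\qquad V=\sum_iE[A_i^2],\qquad \bar X=\limsup_{t\to\infty}\frac1t\sum_{s<t}\sum_iE[X_i(s)].$$

Let $\bar X^*$ be the infimum of $\bar X$ over policies. Note that $V\le LA_{\max}^2$.

**Definition 1.** A *heavy traffic sequence* for $p$ is a sequence of arrival laws with uniformly bounded fourth moments and $\delta\downarrow0$. The *occupancy coefficient* of $p$ is

$$\gamma(p)=\sup\ \limsup_{\delta\downarrow0}\ \frac{\delta\bar X^*}{V},$$

where the supremum is over heavy traffic sequences.

The *sharing graph* $H$ has the queues as vertices. Queues $i$ and $j$ are adjacent if $p_{ik}p_{jk}>0$ for some $k$. We assume throughout that $H$ is connected, since otherwise the system consists of separate subsystems. A set of queues is *connected* if it is nonempty and induces a connected subgraph. Put $\ell(x)=\log(2+x)$.

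**Definition 2.** Let $\alpha$ be the independence number of $H$. With $B$ ranging over connected sets, let

$$\nu=\max_B\ \#\{\text{components of }H-B\},\qquad \psi=\max_B\sum_{\text{components }F\text{ of }H-B}\ell(|F|)^{3/2}.$$

We can enlarge $B$ one vertex at a time until all components are single vertices, without reducing their number. So $\nu$ is also the largest size of an independent set whose deletion leaves $H$ connected. Such a set is called *nonseparating* [19]. We have

$$1\le\nu\le\alpha\le\min(K,L-1),\qquad \psi\ge\max\big(\nu,\ \ell(L-1)^{3/2}\big). \tag{2}$$

Indeed, nonadjacent queues use disjoint sets of servers. For the last bound, take $|B|=1$ and use that $\ell^{3/2}$ is positive and concave on $[0,\infty)$, hence subadditive.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm.

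## III. Occupancy of the System in Heavy Traffic

### A. Priority Orders

Fix a numbering of the queues. Let $S_i(t)$ count the servers whose lowest numbered connected queue in slot $t$ is $i$. The *priority vector* of the numbering is $b=E[S(t)]$. Its entries are positive because all $p_{ik}<1$.

The function $f$ is monotone and submodular. By Edmonds' theorem [11], $\Lambda$ therefore consists of the nonnegative vectors that are dominated by a convex combination of priority vectors.

Call $Q$ *closed* if it contains every lower numbered neighbor of each of its members. Choose $\eta=\eta(p)>0$ such that, for every adjacent pair, some fixed server is connected to exactly that pair with probability at least $\eta$.

**Lemma 1.** If $Q$ is closed, then $\sum_{i\in Q}S_i(t)$ is almost surely the number of servers connected to $Q$, and $b(Q)=f(Q)$. Otherwise $b(Q)\le f(Q)-\eta$.

*Proof:* The difference $f(Q)-b(Q)$ is the expected number of servers that are connected to $Q$ but whose first connected queue is outside $Q$. Such a server requires adjacent queues $i<j$ with $i\notin Q$ and $j\in Q$. Any such pair contributes at least $\eta$. ∎

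### B. Up-Right Matching

**Lemma 2** ([12], [13], [14]). Place $m$ red and $m$ blue points independently and uniformly in the unit square. A red point may be matched only to a blue point above it and to its right. With probability tending to one, a maximum matching leaves between $c\sqrt m\log^{3/4}m$ and $C\sqrt m\log^{3/4}m$ red points unmatched.

We need a Brownian form of this fact. For independent standard Brownian motions $B_1,\dots,B_n$, let

$$M_n=\max_{0\le s_1\le\dots\le s_n\le1}\ \sum_{a=1}^n\big(B_a(1)-B_a(s_a)\big).$$

**Lemma 3.** For every $n\ge1$,
$$c\sqrt n\,\ell(n)^{3/4}\le E[M_n]\le\|M_n\|_2\le C\sqrt n\,\ell(n)^{3/4}.$$

*Proof:* See Appendix A.

### C. Lower Bound for All Policies

**Theorem 1.** For every matrix $p$ with entries in $[0,1)$ and connected sharing graph,
$$\gamma(p)\ge c\,\psi\ge c\,\nu.$$
The bound also holds for policies that know all future arrivals and links.

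*Proof:* See Appendix B.

In the construction, the components of $H-B$ fluctuate separately, but they must share a single slack $\delta$ located in $B$.

### D. Upper Bound for the Optimal Policy

The parameter $\nu$ can be much smaller than $\alpha$, as a ring shows. The next lemma says that paths of vertices of degree at most two are the only cause. It is an analogue of the bounds on leaves of spanning trees in [20].

**Lemma 4.** Let $U$ be the set of vertices of degree at least three in $H$. Every independent subset of $U$ has at most $11\nu$ vertices, and $H-U$ has at most $12\nu$ components.

*Proof:* See Appendix C.

**Theorem 2.** For every matrix $p$ with entries in $[0,1)$ and connected sharing graph,

$$\gamma(p)\le C\alpha\,\ell(L/\alpha)^{3/2} \tag{3}$$

and

$$\gamma(p)\le C\nu\,\ell(L/\nu)^{2}. \tag{4}$$

*Proof:* See Appendix D.

### E. Lower Bound for AS/LCQ

Call a policy *nearly LCQ* if each server removes a packet from a queue whose length is within $K$ of the longest queue connected to that server. Lengths are measured at the start of the slot. A server that removes nothing counts as serving a queue of length zero.

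AS/LCQ is nearly LCQ, since an allocation is wasted only at a queue with fewer than $K$ packets. So is the work conserving variant that updates the lengths after each allocation, for any order of the servers.

**Theorem 3.** Let $p$ have entries in $[0,1)$ and a connected sharing graph, and let $A_{\max}\ge K$. There is a heavy traffic sequence with all $E[A_i^2]\le A_{\max}^2$ on which every nearly LCQ policy satisfies

$$\liminf_{\delta\downarrow0}\ \delta\bar X\ \ge\ \frac{(LA_{\max}^2-K^2)^2}{4(A_{\max}^2+3K^2)}.$$

*Proof:* See Appendix E.

**Remark.** As $A_{\max}/K\to\infty$, this lower bound is asymptotic to $L^2A_{\max}^2/4$. The corresponding upper bound from (1) is asymptotic to $L^2A_{\max}^2/2$.

### F. Discussion

**Corollary 1.** Consider matrices with entries in $[0,1)$ and connected sharing graph.

1. Along a sequence of such matrices, $\gamma(p)=o(L)$ if and only if $\nu=o(L)$.
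2. With $\kappa=\min(K,L-1)$, the supremum of $\gamma(p)$ over $L\times K$ matrices is $\Theta\big(\kappa\log^{3/2}(2+L/\kappa)\big)$.

*Proof:* The first claim follows from Theorem 1 and (4). The upper bound in the second follows from (2) and (3), since concavity makes $x\,\ell(L/x)^{3/2}$ increasing. For the lower bound, link queue 1 to all servers. Divide the other queues evenly into $\kappa$ groups, and link each group to its own server only. Apply Theorem 1 with $B=\{1\}$. ∎

Thus the number of servers, rather than the number of queues, governs the worst case up to a logarithmic factor. That logarithmic factor cannot be removed.

## IV. Examples

Any connected graph is a sharing graph: use one server for each edge. Theorems 1 and 2 give the following values. Theorem 3 applies to every row, so the worst-case coefficient of AS/LCQ is at least of order $L$ throughout.

| Sharing graph | $\nu$ | $\gamma(p)$ |
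|---|---|---|
| Complete (one server, or all $p_{ik}>0$) | $1$ | $\Theta(\log^{3/2}L)$ |
| Path or ring | $\le2$ | $\Omega(\log^{3/2}L)$ and $O(\log^2L)$ |
| Ladder ($2\times L/2$ grid) | $\ge L/4$ | $\Theta(L)$ |
| Star | $L-1$ | $\Theta(L)$ |

For the ladder, alternate vertices of one row form a nonseparating independent set. The ring and the ladder both have bounded degree and order $L$ servers. Yet the factor $L$ can be made polylogarithmic on the ring, while no policy improves its order on the ladder.

## V. Conclusions

Under the assumptions of Section II, the best heavy traffic replacement for the factor $L$ in (1) is the nonseparating independence number of the sharing graph, up to a logarithmic factor. The order is exact for the worst matrix and for complete sharing graphs. For nearly LCQ policies and highly variable arrivals, only a constant can be gained.

The logarithmic gap for individual graphs remains open, even for a ring. Our results do not cover links that are always ON, and they do not say how small $\delta$ must be for a given matrix.

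## Appendix A: Proof of Lemma 3

By the deficiency form of Hall's theorem, the number of unmatched red points is the maximum, over upper sets of the square, of the red count minus the blue count.

Take $m=\lceil n^2\log n\rceil$, and replace the two samples by independent Poisson processes of intensity $m$. This changes the maximum by $O_P(\sqrt m)$, where $O_P$ denotes a bound in probability.

Divide the square into $n^2$ equal boxes. The boxes contained in an upper set again form an upper set. At most one box on each rising diagonal is partly covered. With probability tending to one, every box holds $O(\log n)$ points. We may therefore restrict the maximum to upper sets with constant height in each of the $n$ columns, at a cost $O_P(n\log n)$. Numbering the columns from the right, these sets are described by thresholds $s_1\le\dots\le s_n$.

The Komlós–Major–Tusnády theorem [21, Sec. 7.5] couples a unit rate Poisson process $P$ with a Brownian motion $B$ so that
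$$E\sup_{t\le r}|P(t)-t-B(t)|\le C\log r\qquad(r\ge2).$$
Apply it to both colors in each column. The number of unmatched points becomes

$$\sqrt{2m/n}\;M_n+O_P(n\log n).$$

The error is negligible compared with $\sqrt m\log^{3/4}m$, which has order $n\log^{5/4}n$. By Lemma 2, $M_n/(\sqrt n\log^{3/4}n)$ lies between two positive constants with probability tending to one.

The variance of the supremum of a Gaussian process is at most the largest individual variance, so $\operatorname{Var}M_n\le n$. The lemma follows for large $n$. For the remaining $n$, both moments are positive and finite. ∎

## Appendix B: Proof of Theorem 1

**Construction.** Let $B$ attain $\psi$. Let $F_1,\dots,F_r$ be the components of $H-B$, with sizes $n_1,\dots,n_r$. Number $B$ first and then the components, so that every queue except queue 1 has an earlier neighbor. Set

$$\lambda=b-\delta e_1. \tag{5}$$

Every nonempty closed set contains queue 1. By Lemma 1, the slack of $\lambda$ is exactly $\delta$ when $\delta<\min(\eta,b_1)$.

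For any $a\ge K^2$ there is a bounded law on the nonnegative integers with mean $b_i$ and second moment $a$. To obtain it, mix two laws of mean $b_i$: one on $\{\lfloor b_i\rfloor,\lceil b_i\rceil\}$, and one on $\{0,n\}$ with $n$ large.

Use second moment $K^2$ in $B$ and $h\,\ell(n_j)^{3/2}/n_j$ in $F_j$, where $h$ is a large fixed number. To obtain (5), replace the arrival at queue 1 by zero with probability $\delta/b_1$. For large $h$ we have $V\le2h\psi$, and each queue in $F_j$ has arrival variance at least
$$\sigma_j^2=\frac{h\,\ell(n_j)^{3/2}}{2n_j}.$$

**A pathwise bound.** Let $T=\lfloor\tau/\delta^2\rfloor$ and $t\ge T$. Choose integer times $s_i\in[t-T,t]$ that equal $t-T$ on $B$ and are nondecreasing along each $F_j$. For every slot $s$, the set $\{i:s_i<s\}$ is closed. Lemma 1 bounds the departures from this set in slot $s$. Hence, under any policy,

$$\sum_iX_i(t)\ge\sum_i\ \sum_{s_i<s\le t}\big(A_i(s)-S_i(s)\big).$$

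Maximize the right side separately in each $F_j$ and take expectations. The queues in $B$ contribute $-\delta T$.

In $F_j$, the increments are centered and i.i.d., and their law does not depend on $\delta$. Their covariance matrix dominates $\sigma_j^2I$, so their Brownian limit is $\sigma_j$ times a standard Brownian motion plus an independent centered process. The maximum is a nonnegative, continuous and convex function of the path. Donsker's theorem, Fatou's lemma and Jensen's inequality therefore give

$$\liminf_{\delta\downarrow0}\delta\bar X^*\ \ge\ \sqrt\tau\sum_j\sigma_jE[M_{n_j}]-\tau\ \ge\ c\sqrt{\tau h}\,\psi-\tau.$$

Taking $\sqrt\tau=c\sqrt h\,\psi/2$ gives $c^2h\psi^2/4\ge c^2\psi V/8$. Causality was not used. ∎

## Appendix C: Proof of Lemma 4

If $U$ is empty the claims are immediate. Otherwise let $I\subseteq U$ be independent. Choose a maximal $J\subseteq I$ such that $H_0=H-J$ is connected. Then $|J|\le\nu$. Every vertex of $I\setminus J$ is a cut vertex of $H_0$ and still has degree at least three there.

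We first show that any nonseparating independent set $J_0$ of $H_0$ has at most $2\nu$ vertices. For each vertex of $J$ whose neighbors all lie in $J_0$, discard one of those neighbors from $J_0$. Each discarded vertex has a neighbor in the connected graph $H_0-J_0$. So what remains of $J_0$ is nonseparating in $H$, and $|J_0|-|J|\le\nu$.

Suppose $I\setminus J$ is nonempty. Consider the blocks of $H_0$, that is, its bridges and its maximal 2-connected subgraphs. Call a block *free* if it contains a vertex that is not a cut vertex of $H_0$. Choose one such vertex from each free block. Each chosen vertex lies in only one block, so they are independent. Their deletion leaves every block connected and retains all cut vertices. Hence the number $\phi$ of free blocks is at most $2\nu$.

Consider the tree whose nodes are the blocks and the cut vertices. Its leaves are free blocks, so the degrees of its nodes of degree at least three sum to at most $3\phi$. Each vertex of $I\setminus J$ lies either in at least three blocks or in a block with at least three vertices. It therefore satisfies one of the following:

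- it is a node of degree at least three;
- it lies in a block that is a node of degree at least three;
- it lies in a free block with at most two cut vertices.

The first two cases cover at most $3\phi$ vertices and the third at most $2\phi$. Thus $|I|\le\nu+5\phi\le11\nu$.

In particular, the subgraph induced by $U$ has at most $11\nu$ components. Fewer than $11\nu$ components of $H-U$ suffice to join them into a connected set $B$. The other components of $H-U$ are the components of $H-B$, and there are at most $\nu$ of them. ∎

## Appendix D: Proof of Theorem 2

Fix a heavy traffic sequence. Pass to a subsequence that attains the upper limit in Definition 1 and on which $\lambda\to\lambda^*$ and $E[A_i^2]\to V_i$. We now write $V=\sum_iV_i$. Since $V_i\ge\lambda_i^*$ and some capacity inequality is tight at $\lambda^*$, we have $V>0$.

Dominate $\lambda^*$ by a convex combination of priority vectors. Number the queues according to one of these vectors that has positive weight. By Lemma 1,

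$$f(Q)>\lambda^*(Q)\quad\text{whenever }Q\text{ is not closed}. \tag{6}$$

### 1) Reduction to a Brownian problem

Represent each queue $i$ by a nonempty finite set of *cells*. The cells carry independent centered Brownian motions $W_a$ with variance rates $v_a>0$. We require the rates of the cells of queue $i$ to sum to at least $2V_i$.

A *control* on $[0,\tau]$ is a bounded vector function $u(t,w)$ with one coordinate per cell. It is jointly continuous in $t$ and the path $w$, and depends only on $w$ up to time $t$. It is *feasible* if $u(Q)\le1/2$ for every connected closed set $Q$, where $u(Q)$ sums over the cells of the queues in $Q$. Its *cost* is

$$\sup_{t\le\tau}\Big\|\sum_a\max_{s\le t}\big(Y_a(t)-Y_a(s)\big)\Big\|_2,\qquad\text{where } Y(t)=W(t)-\int_0^tu(s,W)\,ds.$$

**Lemma 5.** If a feasible control on $[0,\tau]$ has cost at most $\tau/8$, then $\limsup\delta\bar X^*\le\tau/2$.

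*Proof:* **Service rules.** A *rule* lets each server independently choose a connected queue or idle, with probabilities depending on its own links. The rules form a polytope. The mean offered service is a linear map from this polytope onto $\Lambda$, by Edmonds' theorem. Triangulate $\Lambda$, choose a rule for each vertex, and interpolate linearly. This assigns to each $\mu\in\Lambda$ a rule of mean $\mu$ that is Lipschitz in $\mu$.

Using common random numbers, the offered service vectors $S^\mu(t)$ then satisfy
$$P\big(S^\mu(t)\ne S^\lambda(t)\big)=O(|\mu-\lambda|).$$
Implied constants in this proof do not depend on $\delta$ or on the queue lengths.

The vectors $\xi(t)=A(t)-S^\lambda(t)$ are centered and i.i.d. The servers are independent and each offers at most one service, so $\operatorname{Cov}S^\lambda\preceq\operatorname{diag}(\lambda)$. Let $w^\delta$ be the linear interpolation of $w^\delta(\delta^2t)=\delta\sum_{s\le t}\xi(s)$. By Donsker's theorem for triangular arrays, $w^\delta$ converges in law to a Brownian motion $\tilde W$ with covariance at most $\operatorname{diag}(2V_i)$. By Doob's inequality, the fourth moments of $\sup_{[0,\tau]}|w^\delta|$ are bounded.

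**Removing the cells.** Let $\Theta$ be the linear map that divides coordinate $i$ among its cells in proportion to their variance rates. By Cauchy–Schwarz, $\Theta\tilde W$ has covariance at most $\operatorname{diag}(v_a)$. We may thus write $W=\Theta\tilde W+W'$, where $W'$ is an independent centered Brownian motion. Define

$$\tilde u_i(t,w)=\sum_{a\text{ a cell of }i}E\big[u_a(t,\Theta w+W')\big].$$

This function is bounded, continuous and nonanticipating, and it satisfies the feasibility inequalities. Coordinate $i$ of $\tilde W-\int\tilde u$ is the conditional expectation, given $\tilde W$, of the sum of $Y_a$ over the cells of $i$. By subadditivity of the maximum and Jensen's inequality, the cost of this process is at most $\tau/8$.

**The policy.** Use frames of $T=\lfloor\tau/\delta^2\rfloor$ slots, and restart time and $w^\delta$ in each frame. Let $x$ be the total backlog at the start of a frame. Let $\pi_i$ be the fraction of it in queue $i$, with $\pi=0$ if $x=0$. In slot $t$ use the rule of mean

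$$\mu(t)=\Big(\lambda+\tfrac\delta2\pi+\delta\,\tilde u\big(\delta^2(t-1),w^\delta\big)\Big)^+.$$

We check that $\mu(t)\in\Lambda$ for small $\delta$. Since $f$ is monotone, it is enough to check the capacity inequalities before taking positive parts. Since $f$ is additive over the components of a set, it is enough to check connected sets. For closed ones, the added rate is at most $\delta/2+\delta/2$. For the others, use (6) and the boundedness of $\tilde u$.

**Backlog in a frame.** The differences $S^{\mu(t)}(t)-S^\lambda(t)-(\mu(t)-\lambda)$ are martingale increments with conditional second moments $O(\delta)$. Let $\mathcal E$ be the largest absolute coordinate of their partial sums in the frame. Given the past at the start of the frame, $\|\mathcal E\|_2=O(\delta^{-1/2})$. Put
$$y(t)=\sum_{s\le t}\big(\xi(s)-\delta\,\tilde u(\delta^2(s-1),w^\delta)\big).$$
Unrolling $X_i(t)=(X_i(t-1)-S_i^{\mu(t)}(t))^++A_i(t)$ gives

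$$X_i(t)\le\pi_i\big(x-\tfrac{\delta t}2\big)^++\max_{s\le t}\big(y_i(t)-y_i(s)\big)+2\mathcal E+K.$$

Sum over $i$ and write the result as $\sum_iX_i(t)\le(x-\delta t/2)^++\Xi(t)$.

The process $y$ is independent of earlier frames. By continuous mapping, $\delta y(\cdot/\delta^2)$ converges in law to $\tilde W-\int\tilde u$. The fourth moment bound gives uniform integrability of the squares. Hence, conditionally on the past and uniformly in $t\le T$,
$$\delta\|\Xi(t)\|_2\le\tau/8+o(1).$$
With $D=\delta T/2$, it follows that $\|\Xi(t)\|_2\le D/2$ for small $\delta$.

The backlog $x'$ at the end of the frame therefore satisfies

$$E[x'^2\mid x]\le\big((x-D)^++D/2\big)^2\le x^2-Dx+D^2/2.$$

Summing over frames shows that the average of $E[x]$ is at most $D/2$. Within a frame, the expected backlog is at most $E[x]+D/2$. Thus $\bar X\le D\le\tau/(2\delta)$. ∎

### 2) Lists and cells

Write $i\prec j$ if $H$ has a path from $i$ to $j$ with increasing numbers. The closed sets are the down-sets of this partial order, and its antichains are independent in $H$. By Dilworth's theorem, a set of queues with independence number at most $q$ can be partitioned into at most $q$ chains. A closed set meets each chain in an initial segment.

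Suppose that the queues have been partitioned into $m$ ordered lists, of sizes $n_1,\dots,n_m$. For list $j$ put

$$w_j=\frac Vm+\sum_{i\in\text{list }j}V_i,\qquad \sigma_j^2=\frac{2w_j}{n_j}.$$

Give queue $i$ in this list $\max(1,\lceil n_jV_i/w_j\rceil)$ consecutive cells of variance rate $\sigma_j^2$. This uses at most $2n_j$ cells. Add cells to the last queue until their number is $N_j=2^{d_j}\in[2n_j,4n_j)$. The variance requirement on the cells holds, and

$$\sum_jN_j\sigma_j^2\le16V. \tag{7}$$

### 3) Proof of (3)

Take at most $\alpha$ chains as the lists. In a list with cells $1,\dots,N$ of variance rate $\sigma^2$, set $R_0=0$ and

$$R_a(t)=\max_{s\le t}\big(R_{a-1}(s)-W_a(s)\big),\qquad Y_a=W_a-R_{a-1}+R_a.$$

Each $R_a$ is continuous and nondecreasing. Also $Y_a\ge0=Y_a(0)$, so $\max_{s\le t}(Y_a(t)-Y_a(s))=Y_a(t)$. Unrolling the recursion gives

$$\sum_aY_a(t)=\sum_aW_a(t)+R_N(t)=\max_{0\le s_1\le\dots\le s_N\le t}\sum_a\big(W_a(t)-W_a(s_a)\big).$$

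This has the law of $\sigma\sqrt t\,M_N$. By Lemma 3, Cauchy–Schwarz, (7) and the concavity of $\ell^{3/2}$, the total cost is at most

$$C\sqrt\tau\sum_j\sqrt{N_j\sigma_j^2}\;\ell(n_j)^{3/4}\le C\sqrt{\tau V\alpha}\;\ell(L/\alpha)^{3/4}. \tag{8}$$

To obtain a bounded control, replace each $R_a$ by
$$R_a^{(q)}(t)=q\int_{t-1/q}^t\min(R_a(s),q)\,ds,$$
with $R_a=0$ at negative times. Put $u_a=\dot R^{(q)}_{a-1}-\dot R^{(q)}_a$. This is bounded, continuous and nonanticipating. Its sum over the first $a$ cells is $-\dot R_a^{(q)}\le0$, so it is feasible.

As $q\to\infty$, $R_a^{(q)}\to R_a$ uniformly, and $0\le R_a^{(q)}\le R_a(\tau)$. By dominated convergence, (8) holds for some finite $q$ after increasing $C$. Taking $\tau$ to be a large constant times $V\alpha\,\ell(L/\alpha)^{3/2}$ makes the cost at most $\tau/8$. Lemma 5 gives (3).

### 4) Proof of (4)

**The lists.** By Lemma 4, the set $U$ splits into at most $11\nu$ chains. Each of the at most $12\nu$ components of $H-U$ is a path attached to the rest of $H$ only at its ends, unless $H$ itself is a cycle. List each component in its natural order.

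If $Q$ is connected, a maximal run of its members that contains neither end of such a list must be all of $Q$. Thus, for connected closed $Q$, membership in $Q$ changes at most twice along each list of either kind.

Cut the lists into pieces of length at most $\lceil L/\nu\rceil$. We obtain $m\le24\nu$ lists with the same property, and $d_j\le C\ell(L/\nu)$.

**The control.** Consider one list, with $N=2^d$ cells of variance rate $\sigma^2$, and put $\beta=1/(4md)$. For each dyadic interval $I$ of at least two cells, let $h_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Use the feedback

$$u=\sum_I\frac{2\beta}{|I|}\tanh(z_I)\,h_I,\qquad z_I=\frac{\beta\langle h_I,Y\rangle}{|I|\sigma^2}.$$

This is bounded and Lipschitz in $Y$, so by Gronwall's inequality it defines a control.

The coordinates of $u$ sum to zero over the list. Each dyadic level contributes at most $\beta$ in absolute value to any initial sum. Hence a connected closed set receives at most $2d\beta=1/(2m)$ from this list. The combined control is feasible.

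**The cost.** The vectors $h_I$ are orthogonal to each other and to the constant vector. The $z_I$ are therefore independent diffusions started at zero, with

$$dz_I=\sqrt{r_I}\,dB_I-2r_I\tanh(z_I)\,dt,\qquad r_I=\frac{\rho}{|I|},\qquad \rho=\frac{\beta^2}{\sigma^2}.$$

Expanding $Y$ in this orthogonal basis gives

$$Y_a=\frac1N\sum_{a'}W_{a'}+\frac{\sigma^2}\beta\sum_{I\ni a}z_I\,h_I(a). \tag{9}$$

By Itô's formula, the drift of $\cosh z_I$ is $r_I(2/\cosh z_I-\frac32\cosh z_I)$. It is at most $r_I(2-\frac32\cosh z_I)$, so $E[\cosh z_I(t)]\le4/3$. It is also at most $r_I\cosh z_I$, and $\sum_{I\ni a}r_I\le\rho$. So $e^{-\rho t}\prod_{I\ni a}\cosh z_I(t)$ is a supermartingale.

Apply the maximal inequality on successive time intervals of length $1/\rho$, and use $e^{|z|}\le2\cosh z$. We get

$$P\Big(\sup_{t\le\tau}\sum_{I\ni a}|z_I(t)|\ge s\Big)\le e\,(1+\rho\tau)\,(8/3)^d\,e^{-s}.$$

The $L^2$ norm of this supremum is thus at most
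$$C\big(d+\log(1+\rho\tau)\big)\le C\big(d+\sqrt{\rho\tau/N}\big).$$
Now use (9), apply Doob's inequality to its first term, and sum over the $N$ cells. The list costs at most

$$C\Big(\sqrt{N\sigma^2\tau}+\frac{N\sigma^2d}{\beta}\Big).$$

By (7), all the lists together cost at most $C\big(\sqrt{\nu V\tau}+\nu V\ell(L/\nu)^2\big)$. This is at most $\tau/8$ when $\tau$ is a large constant times $\nu V\ell(L/\nu)^2$. Lemma 5 gives (4). ∎

## Appendix E: Proof of Theorem 3

Number the queues so that each queue except the first has an earlier neighbor. Use the rates (5) and the arrival laws of Appendix B, now with second moment $A_{\max}^2$ at every queue before thinning. The arrivals are uniformly bounded. Since $\sum_i b_i\le K$, the total arrival variance $\Sigma$ has a limit of at least $LA_{\max}^2-K^2$. Below, $C'$ denotes constants that do not depend on $\delta$, time or the policy.

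We use the following consequence of Hajek's theorem [22]. Suppose a nonnegative adapted process starts at zero, has bounded increments, and has conditional drift at most $-\epsilon<0$ above a fixed level. Then each of its moments is bounded uniformly in time, in terms of these parameters only.

**Two drift relations.** Write $x=X(t-1)$ and $\Delta=X(t)-x$, and let $E_t$ be expectation given the past. For server $k$, let $a_k$ be its first connected queue and $c_k$ the queue from which it removes a packet. Use the value $L+1$ when there is no such queue, and give every vector a zero coordinate $L+1$. Then $a_k\le c_k$, and the two queues are adjacent if $a_k<c_k\le L$.

Let $m_k$ be the largest length connected to server $k$, or zero if there is none. The policy satisfies $x_{c_k}\ge m_k-K$.

For any vector $y$ determined by the past, (5) gives

$$E_t\langle y,\Delta\rangle=-\delta y_1+\sum_kE_t[y_{a_k}-y_{c_k}]. \tag{10}$$

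For $y\ge0$, integrating the capacity inequalities over the level sets of $y$ gives
$$\langle y,\lambda\rangle\le\sum_kE_t\Big[\max_{i\text{ connected to }k}y_i\Big]-\delta\max_iy_i.$$
Apply this to $y=x$ and to the coordinatewise square $y=x^2$, noting that $x_{c_k}^2\ge m_k^2-2Km_k$. We obtain

$$E_t\langle x,\Delta\rangle\le-\delta x_{\max}+K^2,\qquad E_t\langle x^2,\Delta\rangle\le-\delta x_{\max}^2+2K^2x_{\max}. \tag{11}$$

Since $r'-r\le(r'^2-r^2)/(2r)$ for $r>0$, the first inequality gives the Euclidean norm of $X$ a negative drift above a fixed level. Hence, for each $\delta$, all moments of $X(t)$ are bounded in $t$. The time averaged drift of every polynomial in $X$ therefore tends to zero. Below, a bar denotes the average of an expectation over the first $n$ slots, and we omit terms that vanish as $n\to\infty$.

**The queues are almost ordered.** Let $Z$ be the maximum of $(x_j-x_i)^+$ over adjacent $i<j$. Let $\mathcal C$ be the cone of vectors $y\ge0$ with $y_i\ge y_j$ for all such pairs, and let $r$ be the Euclidean distance from $x$ to $\mathcal C$. Then
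$$Z/2\le r\le L^{3/2}Z.$$
For the upper bound, compare $x$ with $y_i=\max_{j\succeq i}x_j$, where $\succeq$ is the order defined by increasing paths.

Let $y$ be the projection of $x$ onto $\mathcal C$. Then $y_{a_k}\ge y_{c_k}$, and
$$x_{a_k}-x_{c_k}\le K-(m_k-x_{a_k}).$$
The pair attaining $Z$ shows that $\sum_kE_t[m_k-x_{a_k}]\ge\eta Z$. So (10) gives

$$E_t\langle x-y,\Delta\rangle\le(\delta-\eta L^{-3/2})\,r+K^2.$$

The next distance is at most $|x+\Delta-y|$. For $\delta\le\eta L^{-3/2}/2$, Hajek's theorem thus applies to $r$ with parameters independent of $\delta$. Hence $E[Z^2]\le C'$ at all times.

**The first queue is long.** Apply (10) with $y_i=L+1-i$ and average over time. This gives
$$\sum_k\overline{\mathbf 1\{a_k\ne c_k\}}\le\delta L.$$
Next, $x_{a_k}-x_{c_k}\ge-Z\,\mathbf 1\{a_k\ne c_k\}$. Also $E_t|\Delta|^2\ge\Sigma$, because the arrivals are independent of the departures in the same slot. Averaging the drift of $|x|^2/2$, and using (10) and Cauchy–Schwarz, we get

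$$\delta\,\overline{x_1}\ge\Sigma/2-C'\sqrt\delta. \tag{12}$$

**The total backlog is large.** The increment of $\frac13\sum_ix_i^3$ is
$$\langle x^2,\Delta\rangle+\sum_ix_i\Delta_i^2+\tfrac13\sum_i\Delta_i^3,$$
and $E_t[\Delta_i^2]\le A_{\max}^2+K^2$. Averaging and using the second inequality in (11) gives

$$\delta\,\overline{x_{\max}^2}\le(A_{\max}^2+3K^2)\,\bar X+C'.$$

Finally, $\overline{x_{\max}^2}\ge(\overline{x_1})^2$. Multiply by $\delta$, insert (12), and let $\delta\downarrow0$. ∎
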